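# Improving the Multi-Knockoff Guarantee: Smaller Offsets and Sharp False Discovery Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-knockoff procedure with $\kappa$ copies controls the false discovery rate (FDR) at level $q$. It does so by adding an offset $1/\kappa$ to its estimated number of false discoveries, which prevents it from reporting a nonempty set of fewer than $1/(\kappa q)$ features. We sharpen this guarantee under the same assumptions. The offset can be lowered at every level $q$ outside an explicit discrete set, and on that set it is optimal. For single knockoffs the set is $\{1/2,1/3,\dots\}$. We also determine, for every $\kappa$ and $q$, how close the FDR can come to $q$ when there are $s$ non-null features. The gap has order $s^{-1}$, has order $s^{-3/2}$, or is at most exponentially small, depending on the numerator of $\kappa q$. The polynomial gap yields a closed-form procedure that keeps every multi-knockoff discovery, controls the FDR at level $q$, and can select a single feature.

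## 1 INTRODUCTION

A genetic fine-mapping study may examine a hundred correlated variants, of which two or three affect the phenotype. The analyst would like to report those few with an error guarantee, without modeling the phenotype. Knockoffs (Barber and Candès, 2015; Candès et al., 2018) give such a guarantee, but at level $q$ they return either nothing or at least $1/q$ features. The cause is the "+1" in their estimate of the number of false discoveries. Gimenez and Zou (2019) reduced this offset to $1/\kappa$ by sampling $\kappa$ knockoffs jointly. Their main result, Proposition 3.3, states that the FDR remains at most $q$.

Later work has examined how much room this guarantee leaves. He et al. (2015) showed that no smaller constant can replace the +1 for all parameter values at once. Rajchert and Keich (2022) asked whether it can be replaced once the parameters are fixed. In our notation, suppose that $\kappa q=a/b<1$ in lowest terms and that the +1 becomes $1-\theta$. They proved that nothing changes for $\theta<1/b$ and that FDR control fails for $\theta\ge a/b$. They left open the range in between, as well as irrational levels. To our knowledge, no reduction that changes the procedure has been proved valid.

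Other work changes the method. Emery et al. (2019) use the full rank of a feature among its copies. Luo et al. (2022) and Lee and Ren (2024) spend unused FDR on additional discoveries through conditional calibration. This removes the detection threshold, but it requires a conditional expectation over resampled data for each candidate feature. The martingale proof of Barber and Candès (2015) certifies only $q(\kappa+1)^{-d}$ of unused FDR for $d$ features.

**Our Contributions.** We prove that the offset can be lowered outside a discrete set of levels, and that it cannot be lowered on that set (Theorem 3.2). On any compact interval of levels, this answers the question of Rajchert and Keich for all but finitely many $q$. We then find the worst-case order of the unused FDR for every $\kappa$ and $q$ (Theorem 3.3). Finally, we use it to remove the detection threshold without resampling or refitting (Theorem 4.1).

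## 2 BACKGROUND ON MULTI-KNOCKOFFS

We observe $N$ i.i.d. samples of $(X^0,Y)$, with $X^0\in\mathbb R^d$. Feature $j$ is *null*, written $j\in\mathcal H_0$, if $X^0_j$ is independent of $Y$ given $X^0_{-j}$. The FDR of a selected set $\hat{\mathcal S}$ is $\mathbb E\big[|\hat{\mathcal S}\cap\mathcal H_0|/(|\hat{\mathcal S}|\vee1)\big]$.

Multi-knockoffs $X^1,\dots,X^\kappa$ are drawn sample by sample, independently of $Y$ given $X^0$. The law of $(X^0,\dots,X^\kappa)$ must be unchanged when the $\kappa+1$ copies of any feature are permuted. Each copy receives an importance score $T_j^k\ge 0$, and permuting copies must permute their scores. We call a distribution together with such knockoffs and scores a *problem*.

Let $\kappa_j$ index the best-scoring copy of feature $j$, and let $\tau_j$ be its margin over the second best. The feature is a *win* if $\kappa_j=0$ and a *loss* otherwise. Discard the features with $\tau_j=0$ and list the others by decreasing $\tau_j$, breaking ties by index.

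**Lemma 2.1** (Gimenez and Zou, 2019, Lemmas 3.1 and 3.2). *Permuting the copies of null features preserves the law of $(X^0,\dots,X^\kappa,Y)$. Given all the $\tau_j$ and the non-null $\kappa_j$, the listed nulls win independently, each with probability $\pi=1/(\kappa+1)$.*

Let $W_k$ and $L_k$ count the wins and losses in the first $k$ positions. For $\theta\in[0,1]$, let $\hat{\mathcal S}_\theta$ be the set of wins up to the largest $k$ such that
$$\frac{1-\theta}{\kappa}+\frac{L_k}{\kappa}\le q\,W_k .\tag{1}$$
The set is empty if there is no such $k$, and it grows with $\theta$. When the positive margins are distinct, $\hat{\mathcal S}_0$ is the output of Algorithm 1 of Gimenez and Zou. In the presence of ties it contains that output.

Throughout, $\gamma=\kappa q$. If $\gamma$ is rational we write $\gamma=a/b$ in lowest terms. Otherwise we set $a=b=\infty$.

## 3 SHARPENING THE MULTI-KNOCKOFF GUARANTEE

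**The Cost of Splitting the Level.** One could free some FDR by running the procedure slightly below $q$, but this loses discoveries. At $\kappa=1$ and $q=0.1$, any reduction raises the detection threshold from 10 to at least 11. We look instead for FDR that the procedure at level $q$ never uses.

### 3.1 An Exact Formula

Consider the walk
$$Z_k=\gamma(W_k+1)+\theta-L_k,\qquad k\ge0 .$$
It starts above zero, rises by $\gamma$ at a win, and falls by 1 at a loss. Let $K$ be the last position with $Z_K\ge0$, and let $L^0_K$ be the number of null losses up to $K$. Define the *remainder*
$$R=Z_K+(L_K-L_K^0)=\gamma(W_K+1)+\theta-L_K^0\ \ge 0 .$$

**Lemma 3.1.** *In every problem,*
$$\mathrm{FDR}(\hat{\mathcal S}_\theta)=q-\frac1\kappa\,\mathbb E\Big[\frac{R-\theta}{W_K+1}\Big].\tag{2}$$

The proof, in Appendix A, is the leave-one-out argument of Barber et al. (2020) kept as an equality. Soloff (2026) uses a similar flip for the boundary FDR. Taking $\theta=0$ recovers $\mathrm{FDR}\le q$. To do better, we must determine how often an arbitrary arrangement of nulls and non-nulls can make $R$ nearly zero.

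### 3.2 Lowering the Offset

Let $\|\cdot\|$ denote the distance to the nearest integer, and set
$$\delta=\min_{1\le i\le\kappa}\Big\|\frac{i}{\kappa q}\Big\| .$$
Then $\delta=0$ exactly when $a\le\kappa$. Such levels have no accumulation point in $(0,1)$.

**Theorem 3.2.** *For every $\kappa\ge1$ there is $c_\kappa\in(0,1)$ such that the following holds for all $q\in(0,1)$.*

1. *If $0\le\theta\le c_\kappa\gamma\delta$, then $\mathrm{FDR}(\hat{\mathcal S}_\theta)\le q$ in every problem.*
2. *Suppose $\delta=0$. Then $\hat{\mathcal S}_\theta=\hat{\mathcal S}_0$ for $\theta<1/b$, and for each $\theta\in[1/b,1]$ some problem has $\mathrm{FDR}(\hat{\mathcal S}_\theta)>q$.*

We prove part 1 in Appendix B and part 2 in Appendix E. For single knockoffs, the theorem replaces the +1 by $1-c_1q\|1/q\|$, where $c_1$ is an absolute constant.

A positive $\theta$ changes the procedure whenever $b\theta\ge1$, and in particular at every irrational level. Indeed, there are then integers $W\ge1$ and $L\ge0$ with $-\theta\le\gamma W-L-1<0$. On a list of $L$ losses followed by $W$ wins, $\hat{\mathcal S}_0$ is empty while $\hat{\mathcal S}_\theta$ has $W$ elements.

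Near a level with $\delta=0$, rational levels can have large $b$ and still satisfy $c_\kappa a\delta<1$. The finiteness claim in the Introduction is therefore meant for compact intervals that avoid this discrete set. On those intervals $\gamma\delta$ is bounded below, so $\theta=c_\kappa\gamma\delta$ gives a strict improvement at all but finitely many levels.

The order $\gamma$ of the reduction is best possible when $\delta$ is bounded below, since $\theta=\gamma$ fails for rational $\gamma<1$ (Rajchert and Keich, 2022, Theorem 2).

### 3.3 The Worst-Case FDR

Define
$$\Delta(s)=q-\sup\mathrm{FDR}(\hat{\mathcal S}_0),$$
where the supremum is over all problems, of any dimension, with at most $s$ non-nulls. The guarantee of Gimenez and Zou is $\Delta(s)\ge0$. From here on, unsubscripted $c$ and $C$ are positive constants that depend only on $(\kappa,q)$ and may change between occurrences.

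**Theorem 3.3.** *For all $s\ge1$:*

1. *If $a>\kappa$, then $c/s\le\Delta(s)\le C/s$.*
2. *If $a=\kappa$, then $cs^{-3/2}\le\Delta(s)\le Cs^{-3/2}$.*
3. *If $a<\kappa$ and $b\ge2$, then $e^{-Cs}\le\Delta(s)\le Ce^{-cs}$. If $a<\kappa$ and $b=1$, then $\Delta(s)=0$.*

*Moreover, if $\kappa\le a<\infty$, every problem with $d$ features satisfies*
$$\mathrm{FDR}(\hat{\mathcal S}_0)\le q-\alpha_d,\qquad \alpha_d=\frac{q}{300\,a\,(d+1)^{3/2}} .\tag{3}$$

The proof is in Appendices C to E. To see why $a=\kappa$ is the transition, note that the walk can equal zero at only one position in every $a+b$. A period of this length can hold $a+1$ nulls while forcing the last exit to occur at that position. The drift per period is then proportional to $a-\kappa$. If the drift is negative, the walk leaves with $R=0$. Otherwise more nulls are needed to bring it down, and they create exits with $R>0$.

## 4 APPLICATION: REMOVING THE DETECTION THRESHOLD

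Suppose that $\kappa\le a<\infty$. This covers single knockoffs at every rational level. At $q=1/m$ it covers every $\kappa$ coprime to $m$.

Following the fallback idea of Luo et al. (2022), we spend $\alpha_d$ on a second test. Fix functions $g_j$ with values in $[0,1]$, for instance measures of the fit of a predictor trained elsewhere.

> **Algorithm 1: Multi-knockoff Selection with a Fallback**
>
> 1. Compute $\hat{\mathcal S}_0$ at level $q$, with any importance scores.
> 2. For each sample $i$ and feature $j$, set $\xi_{ij}=g_j(X^0_{ij},X^0_{i,-j},Y_i)-g_j(X^1_{ij},X^0_{i,-j},Y_i)$.
> 3. Set $p_j=\exp\big\{-(\sum_i\xi_{ij})_+^2\big/\big(2\sum_i\xi_{ij}^2\big)\big\}$, with $0/0=0$.
> 4. Return $\hat{\mathcal S}_0\cup\{j:p_j\le\alpha_d/d\}$.

Sample-wise comparisons with a knockoff were used by Watson and Wright (2021). The self-normalized bound in step 3 is classical (Efron, 1969).

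**Theorem 4.1.** *If $\kappa\le a<\infty$, Algorithm 1 controls the FDR at level $q$. The same holds with any other valid p-values in step 3, however they depend on $\hat{\mathcal S}_0$. With the p-values above, feature $j$ is selected with probability at least $1-\beta$ whenever*
$$\sqrt N\;\mathbb E\xi_{1j}\ge\sqrt{2\log(d/\alpha_d)}+\sqrt{2\log(1/\beta)} .\tag{4}$$
*Conversely, if $a=\kappa$ and $d$ is large, there are a problem with $d$ features and a selected set $\mathcal S'$ with $\mathrm{FDR}(\mathcal S')\le Cd^{-3/2}$ but $\mathrm{FDR}(\hat{\mathcal S}_0\cup\mathcal S')>q$. If $a<\kappa$, the same is true with $Ce^{-cd}$.*

The proof is in Appendix E. Condition (4) involves neither the number of non-nulls nor the importance scores. A single feature with a fixed effect $\mathbb E\xi_{1j}>0$ is thus found with $O(\log d)$ samples, and two runs of the procedure both find it with probability at least $1-2\beta$. The same calculation with the martingale slack $q(\kappa+1)^{-d}$ would require order $d$ samples. For $\kappa=1$, $q=0.1$ and $d=100$, the cutoff in step 4 is about $3\times10^{-9}$.

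## 5 DISCUSSION

The room left in the multi-knockoff guarantee is determined by comparing $\kappa$ with the numerator of $\kappa q$. The FDR guarantees in Section 3 use only the independent labels of Lemma 2.1, so they also apply to fixed-X knockoffs and to target-decoy competition.

There are three limitations. First, our constant $c_\kappa$ is very small. Theorem 3.2 establishes that the offset can be lowered, but it does not give a practically useful value. It also leaves undecided the rational levels with $0<c_\kappa a\delta<1$. Second, Algorithm 1 uses a worst-case budget, so conditional calibration may find more on a particular dataset. Third, we have not studied the procedures empirically.

# APPENDIX

## A PRELIMINARIES

After the conditioning in Lemma 2.1, the list is a fixed *configuration*: each position is a null, a non-null win, or a non-null loss. It suffices to prove upper bounds on the FDR for each configuration.

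We write $d$ for the length of the configuration, $n_k$ for the number of nulls up to position $k$, and $n=n_d$. Let $V(t)$ and $D(t)$ count the wins and losses among the first $t$ nulls. With $\rho=\gamma/(1+\gamma)$,
$$Z_k=(1+\gamma)\big(\rho(k+1)-L_k\big)+\theta .\tag{5}$$
We always have $R/(W_K+1)\le\gamma+1$. If $K<d$, then position $K+1$ is a loss and $Z_K<1$.

**Realizing a configuration.** Every configuration without non-null losses arises from a problem. Take $N=1$, let all features and knockoffs be independent standard Gaussians, and let $Y$ be the sum of the features at the non-null positions. Almost surely, exactly one choice of a copy of each non-null feature sums to $Y$. Mark those copies, and mark the largest copy of each null feature. Give the marked copy of feature $j$ the score $d+1-j$, and give all other copies the score 0. These scores permute with the copies, every non-null wins, and the order is the prescribed one.

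**Proof of Lemma 3.1.** Take an outcome $\omega$ in which the null at position $j$ wins. Let $\omega'$ be obtained by making it lose, so that $\mathbb P(\omega)=\mathbb P(\omega')/\kappa$. For $k\ge j$, inequality (1) holds in $\omega$ exactly when $Z_k(\omega')\ge0$. Hence $j$ is selected in $\omega$ exactly when $K(\omega')\ge j$, and in that case $|\hat{\mathcal S}_\theta(\omega)|=W_K(\omega')+1$. Summing over $\omega$ and over null $j$ gives
$$\mathrm{FDR}(\hat{\mathcal S}_\theta)=\frac1\kappa\,\mathbb E\Big[\frac{L_K^0}{W_K+1}\Big].$$
Substituting $L^0_K=\gamma(W_K+1)+\theta-R$ gives (2). ∎

**A tail bound.** If there are at most $s$ non-nulls, then
$$\mathbb P(K\ge k)\le Ce^{-ck}\qquad\text{for }k\ge C(s+1).\tag{6}$$
Indeed, $K\ge k$ implies $D(t)-\gamma V(t)\le\gamma(s+1)+1$ for some $t\ge k-s$. The walk $D-\gamma V$ has bounded i.i.d. steps with mean $(1-\pi)(1-q)>0$. Hoeffding's inequality and a union bound over $t$ give (6).

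## B PROOF OF THEOREM 3.2, PART 1

If $\delta=0$, the claim follows from (2). Assume $\delta>0$ and set $\varepsilon=\gamma\delta$. Since $\delta\le\min(1/2,1/\gamma)$, we have $\varepsilon\le\min(\gamma/2,1)$.

Call an outcome *tight* if $R<\varepsilon$. In a tight outcome there is no non-null loss up to $K$, and we have $Z_K<\varepsilon$ and $L_K^0\ge1$. Put
$$\nu=n_K,\qquad x_t=\frac1{1+D(t)},\qquad x=x_\nu=\frac{1}{1+L_K^0},$$
and note that $x_t\le(u+1)x_{t+u}$.

**Proposition B.1.** *There is $c_0\in(0,1]$, depending only on $\kappa$, such that $\mathbb E[x;\,R\ge\varepsilon]\ge c_0\,\mathbb Ex$ for every configuration and every $\theta\in[0,1]$.*

*Proof.* The integer $w\ge4$ below will depend only on $\kappa$.

**Step 1: Tight exits are far apart.** Suppose two tight outcomes have $K=k$ and $K=k'$, with $k>k'$. By (5), $|k-k'-i/\rho|<\delta$ for some integer $i$. Since $\delta\le1/2$, we have $i\ge1$. Since $i/\rho=i+i/\gamma$, the definition of $\delta$ forces $i\ge\kappa+1$. Therefore
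$$\rho(k-k')>\kappa+\tfrac12 .\tag{7}$$

**Step 2: The nulls around the exit are usually typical.** Call an outcome *regular* if both of the following hold.

- (a) Either $\nu<w$ or $D(\nu)\ge\nu/4$.
- (b) Either $\nu+w>n$, or nulls $\nu+1,\dots,\nu+w$ include at least $(\pi-7w^{-1/4})w$ wins.

We show that for all large $w$,
$$\mathbb E[x;\text{ not regular}]\le\tfrac12\mathbb Ex.\tag{8}$$

For (a), the event $\{\nu\le t\}$ is increasing in the loss indicators and $\{D(t)<t/4\}$ is decreasing. Such events are negatively correlated under a product measure (Harris, 1960). Also $\mathbb P(\nu\le t)\le(t+1)\mathbb Ex$, and $\mathbb P(D(t)<t/4)\le e^{-t/8}$. So failures of (a) contribute at most $\sum_{t\ge w}(t+1)e^{-t/8}\,\mathbb Ex$.

For (b), let $f(t,u)$ be the fraction of wins among nulls $t+1,\dots,t+u$. Suppose (b) fails and $\nu=t$. Since $\sum_{j\ge0}2^{-j/4}<7$, telescoping shows that some $u\in\{w,2w,4w,\dots\}$ satisfies one of
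$$t+2u\le n\quad\text{and}\quad f(t,u)<f(t,2u)-u^{-1/4},\tag{9}$$
$$u\le n-t<2u\quad\text{and}\quad f(t,u)<\pi-u^{-1/4}.\tag{10}$$
Let $A_t$ be the event that $Z_k\ge0$ for some $k$ with $n_k=t$. It depends only on $V(t)$, and $\nu$ is the largest $t$ for which it holds.

To handle (9), let $B_t=A_t\cap\bigcap_{t'\ge t+2u}A_{t'}^c$. Then
$$\{\nu=t\}\subseteq B_t\subseteq\{t\le\nu<t+2u\}.$$
Both $B_t$ and $x_t$ are invariant under permutations of the labels of nulls $t+1,\dots,t+2u$. Under a uniform such permutation, (9) has probability at most $e^{-2\sqrt u}$, by Hoeffding's (1963) inequality for sampling without replacement. On $B_t$ we have $x_t\le2ux$, and each outcome lies in at most $2u$ of the $B_t$. So the contribution of (9) at scale $u$ is at most
$$e^{-2\sqrt u}\sum_t\mathbb E[x_t;B_t]\le4u^2e^{-2\sqrt u}\,\mathbb Ex .$$

Event (10) concerns at most $u$ values of $t$. For each of them it has probability at most $e^{-2\sqrt u}$ and is independent of $(A_t,x_t)$. On $A_t$ we again have $x_t\le2ux$. Its contribution is therefore at most $2u^2e^{-2\sqrt u}\,\mathbb Ex$.

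Summing over $u$ proves (8) for large $w$. Enlarge $w$ so that, in addition,
$$v\ge(\pi-7w^{-1/4})w\quad\Longrightarrow\quad v\ge2\ \text{ and }\ w-v\le(\kappa+\tfrac12)(v-1).\tag{11}$$
This is possible because $1-\pi=\kappa\pi$.

**Step 3: A local change destroys tightness.** A *$t$-cell* is the set of outcomes with a given value of $V(t)$ and given labels for all later nulls. The cell determines $Z_k$ whenever $n_k\ge t$. If $A_t$ holds on it, the cell therefore determines $K$, $R$, $x$ and regularity. We call nulls $t+1,\dots,\min(t+w,n)$ the *window*.

Consider a tight, regular $t$-cell with $\nu=t$ and exit $K=k_0$. We construct another $t$-cell with
$$R\ge\varepsilon\quad\text{and}\quad t\le\nu<t+w.\tag{12}$$
We only change labels in the window and possibly increase $V(t)$ by one. The increase is available because $D(t)\ge1$.

If $t+w>n$, increase $V(t)$ by one and make every null in the window win. Then $Z_{k_0}\ge1+\gamma$, and the walk rises until the end of the list or until the first non-null loss. In the first case $R\ge1+\gamma$. In the second case the walk is still positive after that loss, so $R\ge1$. Thus (12) holds.

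Now suppose $t+w\le n$, and let the window contain $v$ wins. For $i=1,\dots,v$, rearrange it as $v-i$ wins, then $w-v$ losses, then $i$ wins. This leaves $Z_k$ unchanged when $n_k\le t$ or $n_k\ge t+w$. So the new exit $k_i$ satisfies $k_i\ge k_0$ and $n_{k_i}<t+w$. In particular, position $k_i+1$ exists and is a loss. If one of these arrangements is not tight, it satisfies (12). Assume that all are tight.

Suppose that for some $i$, position $k_i+1$ is a non-null loss. In that arrangement, change the last null of the window from a win to a loss and increase $V(t)$ by one. This raises $Z_k$ by $1+\gamma$ for $t\le n_k<t+w$ and leaves later values unchanged. Now $Z_{k_i+1}>0$, so $R\ge1$ and (12) holds.

In the remaining case, each $k_i+1$ is a null loss. We show that this is impossible. In arrangement $i$, exactly $V(t)+v-i$ nulls up to $k_i$ win. If $k_i=k_{i'}$ with $i\ne i'$, the two values of $Z$ there would differ by at least $1+\gamma$, although both lie in $[0,\varepsilon)$. So the $k_i$ are distinct. By (7) and (11), the largest of them, $k^*$, satisfies
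$$\rho(k^*-k_0)>(\kappa+\tfrac12)(v-1)\ge w-v .$$
In the original cell, $Z_{k^*}<0\le Z_{k_0}$. By (5), there are more than $\rho(k^*-k_0)$ losses in $(k_0,k^*]$. No non-null loss occurs up to $k^*$, so all these losses belong to the window. The window has only $w-v$ losses, a contradiction.

**Step 4: Counting.** Increasing $V(t)$ by one multiplies the probability of a cell by
$$\frac{D(t)}{\kappa(V(t)+1)}\ge\frac{D(t)}{\kappa t}\ge\frac1{\kappa w},$$
where we used $D(t)\ge1$ and (a). Changing the window multiplies the probability by at least $\pi^w$. By (12), the value of $x$ is multiplied by at least $1/w$.

For fixed $t$, at most $2^{w+1}$ cells have the same image. By (12), an outcome belongs to image cells for at most $w$ values of $t$. Hence
$$\mathbb E[x;\text{ tight and regular}]\le\kappa w^32^{w+1}\pi^{-w}\,\mathbb E[x;R\ge\varepsilon].$$
Together with (8), this proves the proposition. ∎

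**Conclusion.** Let $c_\kappa=c_0/16$ and $\theta\le c_\kappa\varepsilon$. Write
$$\frac{R-\theta}{W_K+1}=\frac{\gamma(R-\theta)}{R-\theta+L^0_K}.$$
When $R\ge\varepsilon$, this is at least $\gamma\varepsilon x/2$. In a tight outcome it is at least $-\gamma\theta/(L^0_K-\frac12)\ge-4\gamma\theta x$. By (2) and Proposition B.1,
$$q-\mathrm{FDR}(\hat{\mathcal S}_\theta)\ge q\Big(\frac{c_0\varepsilon}2-4\theta\Big)\mathbb Ex\ge\frac{qc_0\varepsilon}{4}\,\mathbb Ex>0.\tag{13}$$
This proves part 1. ∎

## C A LOWER BOUND ON THE REMAINDER

**Proposition C.1.** *If $\theta=0$ and $\kappa\le a<\infty$, every configuration of length $d\ge1$ satisfies $\mathbb P(R>0)\ge1/(300\sqrt d)$.*

*Proof.* If $R=0$, then $K$ precedes the first non-null loss, and $R$ is still zero when the list is cut just before that loss. An empty list has $R=\gamma>0$. We may therefore assume that there are no non-null losses.

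Let $P=a+b$, so that $\rho=a/P$, and let $U_k=\lfloor\rho(k+1)\rfloor$. By (5), $Z_k\ge0$ exactly when $L_k\le U_k$. Moreover, $R=0$ requires $P\mid K+1$ and $L_K=U_K$. Define
$$M_k=\Big\lfloor\frac kP\Big\rfloor+\Big\lfloor\Big(\frac a\kappa-1\Big)\frac kP\Big\rfloor,\qquad G_k=U_k+M_k-n_k .$$
Because $a\ge\kappa$, the sequence $M_k$ is nondecreasing and jumps at every positive multiple of $P$. Also $\rho k-2\kappa<\kappa M_k\le\rho k$, which by integrality gives
$$0\le U_k-\kappa M_k\le2\kappa.\tag{14}$$
The sequence $G$ starts at 0 and falls by at most 1 per step. If it falls at position $j$, then $j$ is null, $U_j=U_{j-1}$, and $P\nmid j$.

Let $I=\max(0,-G_d)$. For $0\le i<I$, let $k_i$ be the last index with $G_{k_i}=-i$, and set $k_I=d$. For $i<I$, the events $\{K=k_i\}$ are disjoint and each implies $R>0$.

**Step 1: Escape.** We claim that for $i<I$,
$$\mathbb P(K=k_i\mid L_{k_i}=U_{k_i})\ge\frac1{10\sqrt d}.\tag{15}$$
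Put $j=k_i+1$, and extend the sequence of null labels by independent ones if necessary. Consider the event that the first $\kappa$ nulls from position $j$ onward lose, and that the walk $S$ formed by the next $d$ nulls stays positive. Here $S$ moves by $+1$ at a loss and by $-\kappa$ at a win. This event is independent of $L_{k_i}$.

On this event, $L_{k_i}=U_{k_i}$ gives $L_j=U_j+1$. For $k>j$, let $m=n_k-n_j$ and $y=m-(U_k-U_j)$. Since $G_k\le G_j$, we have $y\ge M_k-M_j\ge0$. Then (14) gives $m\le(\kappa+1)y+2\kappa$.

If $m<\kappa$, none of these $m$ nulls wins. Otherwise, positivity of $S$ shows that fewer than $(m-\kappa+1)/(\kappa+1)\le y+1$ of them win. In both cases at least $m-y=U_k-U_j$ of them lose, so $L_k>U_k$. Hence $K=k_i$.

For i.i.d. integer steps that are at most 1, the ballot theorem states that $\mathbb P(S_1,\dots,S_d>0)=\mathbb E[S_d^+]/d$ (Takács, 1967). Our steps have mean 0, variance $\kappa$ and fourth moment at most $\kappa^3$. Thus $\mathbb ES_d^4\le3d^2\kappa^3$, and Hölder's inequality gives
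$$\mathbb ES_d^+=\tfrac12\mathbb E|S_d|\ge\frac{(\mathbb ES_d^2)^{3/2}}{2(\mathbb ES_d^4)^{1/2}}\ge\frac{\sqrt d}{2\sqrt3}.$$
Since $(1-\pi)^\kappa\ge1/e$ and $2e\sqrt3<10$, we obtain (15).

**Step 2: A binomial estimate.** Let $i,M,f$ be nonnegative integers with $M\ge i^2$ and $f\le2\kappa$. Put $m=(\kappa+1)M+f+i$ and $v=M+i$. Then
$$\mathbb P\big(\mathrm{Bin}(m,\pi)=v\big)\ge\frac{e^{-2}}{\sqrt{8v+1}}.\tag{16}$$
This is trivial if $m=0$. Otherwise the probability is at least $(8v+1)^{-1/2}\exp\{-m\,\mathrm{KL}(v/m\,\|\,\pi)\}$. This follows from Ash (1965, Lemma 4.7.1) for $0<v<m$, and is immediate at the endpoints. Bounding KL by the chi-square divergence and using $m\ge\kappa i^2+f$ gives
$$m\,\mathrm{KL}(v/m\,\|\,\pi)\le\frac{(\kappa i-f)^2}{\kappa m}\le\frac{\kappa^2i^2+2\kappa f}{\kappa(\kappa i^2+f)}\le2,$$
where the left side is zero if $i=f=0$. This proves (16).

**Step 3: Two cases.** Suppose first that $M_{k_i}<i^2$ for some $i\le I$, and let $h\ge1$ be the smallest such index. For $i<h$, the event $L_{k_i}=U_{k_i}$ says that exactly $v=M_{k_i}+i$ of the first $U_{k_i}+M_{k_i}+i$ nulls win. Here $M_{k_i}\ge i^2$ and $v\le h^2+h-2$. By (14) and (16), this event has probability at least $e^{-2}/(4h)$. Summing over $i<h$ and using (15),
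$$\mathbb P(R>0)\ge\frac1{40e^2\sqrt d}\ge\frac1{300\sqrt d}.$$

Otherwise $M_d\ge I^2$. Let $m=U_d+M_d+I\ge n_d$ and $v=M_d+I$. We have $v\le d$, because $m=n_d$ if $I>0$ and $v=M_d$ if $I=0$. The variable $L_d$ is stochastically at most $L'\sim\mathrm{Bin}(m,1-\pi)$, and (16) gives $\mathbb P(L'=U_d)\ge e^{-2}/(3\sqrt d)$.

If $P\nmid d+1$, then $L_d\le U_d$ implies $R>0$, and we are done. If $P\mid d+1$, then $U_d\ge a\ge\kappa$, so
$$\frac{\mathbb P(L'=U_d-1)}{\mathbb P(L'=U_d)}=\frac{U_d}{\kappa(v+1)}\ge\frac{\max(M_d,1)}{M_d+\sqrt{M_d}+1}\ge\frac13 .$$
Since $L_d\le U_d-1$ implies $R>0$, we get $\mathbb P(R>0)\ge e^{-2}/(9\sqrt d)$, which suffices. ∎

## D NEARLY EXTREMAL CONFIGURATIONS

Periodic configurations were used by Rajchert and Keich (2022), building on He et al. (2015). Ours have fewer nulls per period and, when $a=\kappa$, a slowly increasing downward drift.

**Proposition D.1.** *Let $a\le\kappa$, and let $\theta=u/b$ with $u\in\{0,\dots,b\}$. For each $m=4^h$ with $h\ge1$, there is a configuration of length at most $Cm$, without non-null losses, such that*
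$$\mathbb E\Big[\frac R{W_K+1}\Big]\le\begin{cases}Ce^{-cm},&a<\kappa,\\ Cm^{-3/2},&a=\kappa.\end{cases}$$

*Proof.* Call $k$ a *peak* if $a+b$ divides $a(k+1)+u$. The peaks form one residue class modulo $a+b$. At a peak, $Z_k=(1+\gamma)\ell$ for an integer $\ell$, which we call the *level*.

Begin with non-null wins up to the first peak, whose level lies in $[0,a+1]$. Continue with blocks of length $a+b$, of two kinds.

- An *ordinary* block has $a+1$ nulls followed by $b-1$ non-null wins.
- A *special* block has $a+2$ nulls followed by $b-2$ non-null wins.

A block with $v$ null wins changes the level by $v-1$ if it is ordinary, and by $v-2$ if it is special.

If $K<d$ is a peak, then $Z_K<1$ forces $R=0$. Suppose instead that $K$ lies strictly inside a block starting at level $\ell$. Then $K$ is the $i$th null of the block for some $i\ge1$. If $v'$ of these $i$ nulls win, then $Z_K=(1+\gamma)(\ell+v')-i\ge0$, so $\ell+v'\ge1$. The block must end at a negative level. Hence it is special, it ends at level $-1$, and $|\ell|\le a+1$.

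**The case $a<\kappa$.** Use $m$ ordinary blocks. Then $R=0$ unless the final level is nonnegative. The mean increment is $(a+1)\pi-1<0$, so that event has probability at most $Ce^{-cm}$.

**The case $a=\kappa$.** Here $b=1/q\ge2$. Ordinary blocks have mean increment 0, and special blocks have mean increment $-(1-\pi)$.

Start with $m$ ordinary blocks. For $i=1,\dots,h$, add a stage of $m2^{-i}$ blocks, each independently special with probability $\eta_i=2^{i-1}/\sqrt m\le1/2$. It suffices to prove the bound on average over this random configuration. The level increments are independent and bounded, and each stage lowers the mean level by between $\sqrt m/4$ and $\sqrt m/2$.

Let $\lambda=16/\sqrt m$, and let $\ell$ be the level at the start of a block in stage $i$. Hoeffding's lemma gives $\mathbb Ee^{\lambda\ell}\le Ce^{-4i}$. The same bound for the final level gives
$$\mathbb P(K=d)\le Ce^{-4h}\le Cm^{-2}.\tag{17}$$
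Write $\ell=B+\zeta$, where $B$ counts the null wins in the first $m$ blocks and $\zeta$ is independent of $B$. Tilting $B$ by $e^{\lambda B}$ gives a binomial law with variance at least $cm$, whose atoms are at most $C/\sqrt m$. Therefore, for $|z|\le a+1$,
$$\mathbb P(\ell=z)\le e^{-\lambda z}\max_y\{e^{\lambda y}\mathbb P(B=y)\}\,\mathbb Ee^{\lambda\zeta}\le\frac C{\sqrt m}\mathbb Ee^{\lambda\ell}\le\frac{Ce^{-4i}}{\sqrt m}.$$

Let $r_j$ be the probability that no later level exceeds the level at the end of block $j$. By independence, for a block $j$ in stage $i$,
$$\mathbb P(K\text{ is strictly inside block }j)\le C\eta_ie^{-4i}m^{-1/2}\,r_j .\tag{18}$$
Block $j$ is ordinary with no null wins with probability at least $\frac12(1-\pi)^{\kappa+1}\ge\frac18$. So with probability at least $r_j/8$, its starting level strictly exceeds all later levels.

Starting levels with this property are distinct integers. Their number within a stage is thus at most one plus the range of the levels in that stage. By Doob's $L^2$ inequality and the bound on the drift, this range has mean at most $C\sqrt m$. Hence $\sum_jr_j\le C\sqrt m$ within each stage.

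Summing (18), the probability that $K$ is strictly inside a block is at most $C\sum_i\eta_ie^{-4i}\le C/\sqrt m$. On that event $R<1$ and $W_K\ge m$. Together with (17), this proves the bound. ∎

## E REMAINING PROOFS

### E.1 Proof of Theorem 3.2, Part 2

Inequality (1) reads $b(L_k+1)-aW_k\le b\theta$, and its left side is an integer. So $\theta$ can be replaced by $\lfloor b\theta\rfloor/b$, which proves the first claim.

For $\theta\ge1/b$, take the configuration of Proposition D.1 and realize it as in Appendix A. By (2),
$$\kappa\big(\mathrm{FDR}(\hat{\mathcal S}_\theta)-q\big)\ge\frac1{b(Cm+1)}-Cm^{-3/2},$$
which is positive for large $m$. ∎

### E.2 Proof of Theorem 3.3

Here $\theta=0$. For rational $\gamma$, $R>0$ implies $R\ge1/b$.

**Inequality (3).** Combine (2), Proposition C.1, $W_K\le d$, and $1/(\kappa b)=q/a$.

**Part 1.** By (6), $K\le Cs$ with probability at least $1/2$. Hence $\mathbb Ex\ge c/s$, and (13) gives the lower bound.

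For the upper bound, take $s$ non-null wins followed by $d-s$ nulls. Then $W_K\ge s$, and $R<1$ unless $K=d$. Letting $d\to\infty$ and using (6) gives $\Delta(s)\le1/(\kappa(s+1))$.

**Part 2.** The upper bound follows from Proposition D.1 with $m$ of order $s$.

For the lower bound, use (6) to choose an integer $k$ of order $s$ with $\mathbb P(K>k)\le1/(600\sqrt k)$. On $\{K\le k\}$, cutting the list after position $k$ does not change $R$. Proposition C.1 for the cut list then gives
$$\mathbb P(R>0,\ K\le k)\ge\frac1{600\sqrt k}.$$
By (2), $\Delta(s)\ge cs^{-3/2}$.

**Part 3.** The upper bound again follows from Proposition D.1. If $b=1$, take a list of $d$ nulls. The walk is integer valued, so $R=0$ unless $K=d$. Letting $d\to\infty$ gives $\Delta(s)=0$.

Now let $b\ge2$, and let $\omega_i$ be the outcome in which exactly the first $i$ nulls win. We claim that $R(\omega_i)>0$ for some $i\le\min(s,n)$. If $n\le s$, take $i=n$.

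Otherwise, suppose that $R(\omega_i)=0$ for $i=0,\dots,s$. In each of these outcomes $L_K=L^0_K=\gamma(W_K+1)>0$. So $W_K$ determines $L_K$, hence $K$, and hence $i=n_K-L_K$. The values $W_K+1$ are then $s+1$ distinct positive multiples of $b$, all at most $2s+1$. This is impossible, and the claim follows.

Fix such an $i$, and choose $t$ of order $s$ with $t-s-\gamma s>\gamma(s+1)$. Require that the first $\min(t,n)$ nulls agree with $\omega_i$. If $n>t$, require also that $D-\gamma V$ never falls below its value at time $t$. That walk has positive drift, so these requirements hold with probability at least $c\pi^t$.

On this event, and also in $\omega_i$, we have $Z_k<0$ whenever $n_k\ge t$. Thus $R=R(\omega_i)\ge1/b$ and $W_K\le2s$. By (2), $\Delta(s)\ge e^{-Cs}$. ∎

### E.3 Proof of Theorem 4.1

The false discovery proportion of a union is at most the sum of the two false discovery proportions. With valid p-values, the added set contains a null with probability at most $\alpha_d$. So (3) gives FDR at most $q$.

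For null $j$, Lemma 2.1 shows that the $\xi_{ij}$ are symmetric, and they are independent across $i$. Hoeffding's inequality, applied given their absolute values, shows that $p_j$ is valid.

For any $j$, we have $\sum_i\xi_{ij}^2\le N$. With probability at least $1-\beta$ we also have
$$\sum_i\xi_{ij}\ge N\,\mathbb E\xi_{1j}-\sqrt{2N\log(1/\beta)}.$$
Under (4), these two bounds give $p_j\le\alpha_d/d$.

For the converse, use Proposition D.1 to realize a configuration of length less than $d$ with FDR at least $q-\epsilon$. Here $\epsilon=Cd^{-3/2}$ if $a=\kappa$, and $\epsilon=Ce^{-cd}$ if $a<\kappa$. Add independent Gaussian null features with zero scores until there are $d$ features.

Let $\eta=2\epsilon/(1-q)$, which is less than 1 for large $d$. Let $F$ be the event that the largest copy of feature $d$ falls below its $\eta$-quantile. This event is invariant under permutations of copies and independent of the labels in the configuration.

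On $F$, set all scores to zero and let $\mathcal S'=\{d\}$. Off $F$, keep the scores and let $\mathcal S'=\emptyset$. Then $\mathrm{FDR}(\mathcal S')=\eta$, while
$$\mathrm{FDR}(\hat{\mathcal S}_0\cup\mathcal S')\ge\eta+(1-\eta)(q-\epsilon)\ge q+\epsilon>q. \qquad ∎$$
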